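# Eigenvalue repulsion during learning and the threefold way: thresholds for correlated mini-batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the splitting of degenerate eigenvalues under stochastic gradient descent can be reduced by correlating the samples in a mini-batch. We work in the Gaussian restricted Boltzmann machine, with exact model samples whose coupling is arbitrary but independent of the current weights. For a scalar field on a one-dimensional lattice, the smallest achievable splitting at small learning rate $\alpha$ is of order $\sqrt\alpha$ with one sample, of order $\alpha$ with two, and exactly zero with three. For a target with $k_m$ levels of multiplicity $m$, the splitting can be removed at batch size $\sum_m m\min(k_m,m/\gcd(m,4))$, with one correction due to the octonions, provided no odd $m\ge3$ occurs more than $m$ times. For generic targets no smaller batch suffices. The same couplings produce Wigner surmises with Dyson index 2, 4 and 8 in a model with real weights.

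## I. Introduction

Statistical physics offers a natural language for the noise that accompanies machine learning, and random matrix theory is the part of that language suited to weight matrices. Aarts, Lucini and Park [1] argued that under stochastic gradient descent (SGD) the eigenvalues of $W^TW$ perform Dyson Brownian motion [2]. One consequence is a limit on learning. Degenerate eigenvalues of the target are pushed apart by an amount proportional to $\sqrt{\alpha/B}$, where $\alpha$ is the learning rate and $B$ the mini-batch size. They observed this law, and the Wigner surmise with Dyson index $\beta=1$, in a Gaussian restricted Boltzmann machine (RBM).

That argument treats the samples in a mini-batch as independent. An unbiased gradient only requires each sample to have the right distribution. We therefore ask how small the splitting can be made by the best coupling of $B$ samples, fixed independently of the current weights.

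For the Gaussian RBM the answer is a sequence of thresholds. The $\sqrt\alpha$ law cannot be beaten while $B$ is below the largest multiplicity. Above this value the optimal splitting drops to order $\alpha$ or less. At an explicit batch size $B_*$ it vanishes identically, under a mild restriction on odd multiplicities. For generic targets $B_*$ is also necessary: below it, every coupling leaves a splitting bounded below by a power of $\alpha$. The lower bound assumes no symmetry of the coupling. We show that the dynamics forces a real, complex or quaternionic structure on the noise, as in Dyson's threefold way [3], and we then count ranks. For the target used in Ref. [1], $B_*=3$.

Sec. II states the thresholds and constructs the optimal couplings. Sec. III applies them to lattice fields and to the Wigner surmise, and Sec. IV lists what remains open. The lower bounds are proved in Apps. A–D.

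Among related work, Refs. [4, 5] extend the Brownian description to deeper networks, without coupling the samples. Antithetic and orthogonal sampling [6, 7] are established ways of reducing variance. Averaging over a group preserves a symmetry during training [8], and Ref. [9] shows that exact symmetrisation by averaging can require the whole group. Covariance models with division-algebra or Jordan structure are classical [10–12], and we borrow that structure for our construction. In those works the symmetry is given in advance, whereas in our lower bound it is a conclusion. Radon–Hurwitz numbers are known to govern eigenvalue crossings in linear families of matrices [13]. We are not aware of earlier thresholds of the kind proved here.

## II. Weight matrix dynamics with coupled samples

### A. Stochastic updates

We take the Gaussian RBM of Ref. [1] with $N$ visible and $N$ hidden nodes, $\sigma_h=1$ and no bias. The matrix $X=WW^T$ has the same spectrum as $W^TW$. For $X<\mu^2$ the visible field is Gaussian with covariance $R(X)^2$, where $R(x)=(\mu^2-x)^{-1/2}$.

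The target covariance $C$ has distinct eigenvalues $1/\kappa_a$, with $0<\kappa_a<\mu^2$. We call the eigenspace $E_a$ a *level*, and its dimension $m_a$ the multiplicity. The optimum is $X_*=\mu^2-C^{-1}$, with eigenvalues $x_a=\mu^2-\kappa_a$. Blocks of a matrix with respect to the levels are written $Y_{ab}$. The traceless part is $[\,\cdot\,]_0$, the norm is the Frobenius norm, and *scalar* means a multiple of the identity.

A *design* of size $B$ is any joint law of vectors $z^1,\dots,z^B\in\mathbb R^N$, each of which is standard Gaussian. It may depend on the target and on $\alpha$, but not on the current weights. At every step we draw independently from the design, form the model samples $R(X)z^j$, and update

$$W\to MW,\qquad X\to MXM,\qquad M=1+\alpha\,(C-RZR),\qquad Z=\frac1B\sum_{j=1}^B z^jz^{jT}.\tag{1}$$

This is the log-likelihood update of Ref. [1], with an exact target term and with exact samples in place of contrastive divergence. It is unbiased for every design.

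Fix a sufficiently small ball $\mathcal U$ around $X_*$, in which the eigenvalues form separate clusters near the $x_a$. Let $S_a^2$ be the sum of squared deviations of the eigenvalues in cluster $a$ from their mean, and put $S^2=\sum_aS_a^2$. For a doublet, $\sqrt2S_a$ is the level spacing.

We start at $X_0=X_*$, fix a training time $t>0$ and take $n=\lfloor t/\alpha\rfloor$ steps. With $\tau$ the first step outside $\mathcal U$, the optimal splitting is

$$\mathsf S_B(\alpha)=\inf_{\text{designs of size }B}\ \mathbb E\big[S(X_n)^2;\ \tau>n\big]^{1/2}.\tag{2}$$

The probability that $\tau\le n$ is smaller than any power of $\alpha$, uniformly over designs (App. A).

### B. Three thresholds

Let $k_m$ be the number of levels of multiplicity $m$. For $m=2^{4u+v}\times\text{odd}$, with $0\le v\le3$, the Radon–Hurwitz number is $\rho(m)=8u+2^v$. Define

$$r_*(m,k)=m\min\Big(k,\frac m{\gcd(m,4)}\Big),\qquad\text{except that } r_*(8,2)=8,\tag{3}$$

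$$r_2(m,k)=\max\Big\{\min\big(r_*(m,k),2m\big),\ \frac{m-1}2\min\Big(k,\Big\lfloor\frac m{\rho(m)}\Big\rfloor\Big)\Big\}.\tag{4}$$

The thresholds $B_1\le B_2\le B_*$ are

$$B_1=\max_am_a,\qquad B_2=\sum_mr_2(m,k_m),\qquad B_*=\sum_mr_*(m,k_m).$$

**Theorem.** *Suppose that some level is degenerate. Fix the target, $\mu^2$, $t$ and $B$. In (i)–(iii), let $\alpha\to0$.*

*(i) If $B<B_1$, then $\mathsf S_B\asymp\sqrt\alpha$.*

*(ii) If $B_1\le B<B_2$, then $\mathsf S_B\asymp\alpha$.*

*(iii) If $B_2\le B<B_*$ and the target is non-resonant, then $c\,\alpha^{N(N+1)/4}\le\mathsf S_B\le c'\alpha$ for constants $c,c'>0$.*

*(iv) If $B\ge B_*$ and no odd $m\ge3$ has $k_m>m$, then $\mathsf S_B=0$ for every $\alpha$. This is achieved by a design that depends only on the spaces $E_a$, and for which $S(X_i)=0$ almost surely at every step $i<\tau$.*

Non-resonance consists of finitely many explicit inequalities, listed in App. C. If $\kappa_a=m_0^2+\epsilon_a$ with fixed $\epsilon_a$, it holds for almost every pair of masses $(m_0^2,\mu^2)$.

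The range (iii) is empty if every multiplicity either lies in $\{1,2,4,8\}$ or occurs at most twice. The theorem then needs no genericity assumption. In general $r_2\ge r_*/(8\rho(m))$ and $\rho(m)\le2\log_2m+2$, so $B_2$ is within a logarithmic factor of $B_*$.

In regime (i) we can also compare constants. App. A shows that every design satisfies

$$\mathbb E[S_a^2;\tau>n]=\alpha x_a\big(1-e^{-2\gamma_{aa}t}\big)\,\mathbb E\big|[Z_{aa}]_0\big|^2+O(\alpha^{3/2}),\qquad\gamma_{ab}=\frac{x_a+x_b}{\kappa_a\kappa_b}.\tag{5}$$

For independent samples and $m=m_a$, the expectation on the right is $(m-1)(m+2)/B$. This is the linear scaling rule of Ref. [1]. For any design $Z_{aa}$ has rank at most $B$, so for $B<m$,

$$\mathbb E\big|[Z_{aa}]_0\big|^2\ge\Big(\frac1B-\frac1m\Big)\mathbb E(\operatorname{tr}Z_{aa})^2\ge\frac{m(m-B)}B.\tag{6}$$

This proves (i). For $B\le m/2$, no design brings the leading-order root mean square splitting of this level below $2/3$ of its value for independent samples.

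### C. Designs without splitting

We now prove (iv). Let $\mathcal A$ be a linear space of symmetric matrices that contains $1$ and $C$ and is closed under squaring, that is, a Jordan algebra [14]. It contains all functions of its elements. It contains $MXM$ whenever it contains $M$ and $X$, since $2MXM=\{M,\{M,X\}\}-\{M^2,X\}$. Hence, if $X_0\in\mathcal A$ and $Z\in\mathcal A$ almost surely, the update (1) never leaves $\mathcal A$.

We divide the levels into sectors and take $\mathcal A$ to be a direct sum over sectors. Each sector comes with an auxiliary space, a set of *admissible* vectors $u$ in it, and a random linear map $L$ from that space to the sector. These satisfy two conditions: $Lu$ is standard Gaussian for every admissible $u$, and $LL^T\in\mathcal A$.

1. **Real, complex and quaternionic sectors.** These are used for $m=1$, and for each even $m$ with $k_m>d$, where $d=m/\gcd(m,4)$. Let $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$ have dimension $\gcd(m,4)$. Identify the sum of the levels of multiplicity $m$ with $\mathbb F^{k_m\times d}$, one row per level. The algebra consists of left multiplications by Hermitian matrices over $\mathbb F$. Set $Lu=gu$, with $g\in\mathbb F^{k_m\times d}$ standard Gaussian and $u\in\mathbb F^{d\times d}$. Unitary $u$ are admissible, and $LL^T$ is multiplication by $gg^*$. The auxiliary dimension is $md$.

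2. **Octonionic sector.** This is used if $k_8=2$. Identify both levels with the octonions, and let $\Lambda_y$ denote left multiplication by $y$. Since $\Lambda_y^T\Lambda_y=|y|^2$, the matrices $\begin{pmatrix}s&\Lambda_y^T\\ \Lambda_y&s'\end{pmatrix}$ form a Jordan algebra, and their eigenvalues are eightfold. For standard Gaussian $(g_1,g_2)$ put $w=g_2g_1^{-1}$, and set
$$Lu=|g_1|\,(Ou,\Lambda_wOu),$$
with an independent Haar-distributed $O\in O(8)$. The density of $(g_1,w)$ is proportional to $|g_1|^8e^{-|g_1|^2(1+|w|^2)/2}$. The direction of $g_1$ is therefore uniform given $(|g_1|,w)$, and every unit vector $u$ is admissible. The auxiliary dimension is 8.

3. **Isotropic sector.** All remaining levels have $r_*=mk_m$, by the assumption in (iv). They form one sector, whose algebra is spanned by the projectors on its levels. Take $L=|g|O$, with $g$ standard Gaussian in the sector and $O$ an independent Haar-distributed orthogonal matrix. Unit vectors are admissible and $LL^T$ is scalar.

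The auxiliary dimensions add up to $B_*$. Every element of $\mathcal A\cap\mathcal U$ has the same multiplicities as $X_*$.

It remains to choose admissible $u^1,\dots,u^B$ in every sector. We need all their real coordinates to be mutually orthogonal as functions of $j$, with equal norms within each sector. With independent maps $L$, the vectors $z^j=\bigoplus Lu^j$ then form a design, and $Z$ is a direct sum of multiples of $LL^T$.

We use harmonic frames [15]. Put $e_\nu(j)=e^{2\pi i\nu j/B}$. For $0<\nu<B/2$, with all $\nu$ integer or all half-integer, the real and imaginary parts of the $e_\nu$ are orthogonal and have equal norms. In the integer case we may add the real functions $e_0$ and, for even $B$, $e_{B/2}$. Different sectors receive disjoint sets of frequencies.

In the real sector, take $u^j=e_0$. In the octonionic and isotropic sectors, take a normalised list of functions $\sqrt2e_\nu$, with one real function added if the dimension is odd. For the other sectors let $\Phi$ be the unitary $d\times d$ Fourier matrix, with indices $0\le p,q<d$, and set

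$$\mathbb C:\quad u^j=\operatorname{diag}(e_{\nu+p})\ \Phi\ \operatorname{diag}(e_{dq}),$$

$$\mathbb H:\quad u^j=\operatorname{diag}(e_{\nu+p+d^2-d/2})\ \Phi\,\frac{1+\mathbf k}{\sqrt2}\ \operatorname{diag}(e_{d(q+1/2)}).$$

Here $\mathbf k$ is a quaternion unit anticommuting with $i$. Both matrices are unitary. The entries of the first are $\Phi_{pq}e_{\nu+p+dq}$, and those of the second are

$$2^{-1/2}\Phi_{pq}\big(e_{\nu+d^2+p+dq}+e_{\nu+p+d(d-1-q)}\,\mathbf k\big).$$

They use $d^2$ and $2d^2$ consecutive frequencies respectively, each exactly once and with equal amplitudes.

In total we need $n_c$ complex frequencies and $n_r\le2$ real functions, where $B_*=2n_c+n_r$. If $n_r=0$, use half-integer frequencies. Otherwise use integer ones. If $n_r=2$ and $B$ is odd, then $B>B_*$, and we add a dummy coordinate to the isotropic sector and discard it afterwards. In every case the frequencies fit. This proves (iv).

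The degeneracy is also attracting. For small $\alpha$ and any $X_0\in\mathcal U$, App. A gives

$$\mathbb E[S(X_i)^2;\tau>i]\le(1-\gamma_{\min}\alpha)^i\operatorname{dist}(X_0,\mathcal A)^2,\qquad\gamma_{\min}=\min_{a,b}\gamma_{ab}.\tag{7}$$

For $B\ge B_1$, treat each level as a separate isotropic sector and allow different levels to reuse frequencies. Every $Z_{aa}$ is then scalar. By Eq. (A5) the splitting is $O(\alpha)$, which gives the upper bounds in (ii) and (iii).

### D. Lower bounds

The lower bounds in (ii) and (iii) take three steps. App. B shows that if $\mathsf S_B^2=o(\alpha^p)$ along a sequence, then some design of size $B$ satisfies a set of exact identities of order $p$. App. C turns these into algebraic constraints on the blocks $Z_{ab}$. App. D shows that the constraints force $\operatorname{rank}Z\ge B_2$ when $p=2$. For non-resonant targets they force $\operatorname{rank}Z\ge B_*$ when $p=N(N+1)/2$. Since $\operatorname{rank}Z\le B$, the theorem follows.

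## III. Applications

### A. Lattice scalar fields

The target of Ref. [1] is a free field on a ring, with $\kappa_l=m_0^2+2-2\cos(2\pi l/N)$. For $N\ge3$ it has one or two simple levels, and all other levels are doublets. Hence $B_1=2$ and $B_2=B_*=3$.

The optimal design is elementary. Draw one white-noise vector, and multiply each complex Fourier amplitude with $0<l<N/2$ by $1$, $e^{2\pi i/3}$ and $e^{4\pi i/3}$. These three samples keep every doublet exactly degenerate, for every lattice size.

On a periodic $L\times L$ lattice with $L\ge7$ prime there are no accidental degeneracies, because the only rational relation among the $L$-th roots of unity is that their sum vanishes. The multiplicities are 1, 4 and 8, with $k_8\ge3$. Thus $B_1=8$ and $B_2=B_*=1+4+16$.

| Target | $\mathsf S_B\asymp\sqrt\alpha$ | $\mathsf S_B\asymp\alpha$ | $\mathsf S_B=0$ |
|---|---|---|---|
| Ring, $N\ge3$ | $B=1$ | $B=2$ | $B\ge3$ |
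| $L\times L$, $L\ge7$ prime | $B\le7$ | $8\le B\le20$ | $B\ge21$ |

The table holds for all masses with $0<\kappa_a<\mu^2$. The thresholds do not grow with the volume, whereas averaging a sample over all lattice translations takes $N$ samples.

Only the splitting is removed. The centre of each multiplet still fluctuates at order $\sqrt\alpha$ for every design of fixed size (App. A), so that part of the limit found in Ref. [1] persists.

### B. Wigner surmise

The Dyson index also depends on the design. Let $\beta\in\{1,2,4,8\}$, and take a scalar target covariance in dimension $2\beta$. Use the design of Sec. II C for two levels of multiplicity $\beta$, with $B=\beta$. Then $X_i$ has two eigenvalues, each of multiplicity $\beta$.

The traceless part of $Z$ has $\beta+1$ real coordinates, proportional to $(|g_1|^2-|g_2|^2)/2$ and to the components of $g_2\bar g_1$. These are uncorrelated, and each has variance $\beta$. By Eq. (A5) and the Lindeberg central limit theorem, the corresponding coordinates of $X_n/\sqrt\alpha$ converge to an isotropic Gaussian vector. The spacing is twice its length, so the limiting density is

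$$P(s)\propto s^\beta e^{-\mathrm{const}\cdot s^2}.\tag{8}$$

Unbiased SGD with real weights therefore realises the unitary and symplectic surmises, and that of the $2\times2$ octonionic ensemble [16].

## IV. Summary and outlook

In the Gaussian RBM, the splitting of degenerate levels is an unavoidable effect of sampling only below a batch size fixed by the multiplicities. We have determined this size exactly for non-resonant targets in which no odd $m\ge3$ occurs more than $m$ times. For the ring and for square lattices of prime side at least 7, we have found the optimal order of the splitting at every batch size.

Several questions remain open. We have not found the optimal exponent in regime (iii). We have not shown that $B_*$ is attainable for the excluded odd multiplicities, or that it is necessary at resonances. Our lower bounds are asymptotic in $\alpha$ at fixed $N$ and concern couplings that do not react to the weights. Couplings with feedback, and samples produced by a persistent Markov chain, need a separate analysis.

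## Appendix A: Expansion around the optimum

Put $\xi=Z-1$, so that $\mathbb E\xi=0$. The update is

$$X'=X+\alpha F(X)+\alpha V_\xi(X)+\alpha^2J(X,\xi),$$

$$F=CX+XC-2XR^2,\qquad V_\xi=-R\xi RX-XR\xi R,$$

where $J$ is a polynomial of degree two in $\xi$. Using $XR^2=\mu^2R^2-1$,

$$F(X_*+Y)=-\Gamma Y-2\mu^2CYCYC+O(Y^3),\qquad(\Gamma Y)_{ab}=\gamma_{ab}Y_{ab}.\tag{A1}$$

We write $v(\xi)=V_\xi(X_*)$, so that

$$v(\xi)_{ab}=-(x_a+x_b)(\kappa_a\kappa_b)^{-1/2}\,\xi_{ab}.\tag{A2}$$

The vector fields $F$ and $V_\xi$ act on functions by directional differentiation.

Let $P_a(X)$ be the spectral projector of cluster $a$, and $\iota_a$ the inclusion of $E_a$. Set $U_a=P_a\iota_a(\iota_a^TP_a\iota_a)^{-1/2}$ and $f_a=[U_a^TXU_a]_0$. This function is smooth, and $|f_a|=S_a$. Second-order degenerate perturbation theory gives

$$f_a=\Big[Y_{aa}+\sum_{b\ne a}\frac{Y_{ab}Y_{ba}}{x_a-x_b}\Big]_0+O(Y^3).\tag{A3}$$

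Combining Eqs. (A1) and (A3),

$$\tilde f_a:=Ff_a+\gamma_{aa}f_a=\sum_bw_{ab}[Y_{ab}Y_{ba}]_0+O(Y^3),\tag{A4}$$

where, for $b\ne a$,

$$w_{ab}=-\frac{2\mu^2}{\kappa_a^2\kappa_b}+\frac{\gamma_{aa}-2\gamma_{ab}}{x_a-x_b}=-\frac{2x_a}{\kappa_a\kappa_b(x_a-x_b)}\ne0.$$

Multiply $F,V_\xi,J$ and $f_a$ by a smooth compactly supported cutoff equal to one on $\mathcal U$. The modified chain agrees with the original one up to step $\tau$, and we use it here and in App. B.

Since $|\xi|\le\sqrt N+B^{-1}\sum_j|z^j|^2$, all moments of $\xi$ are bounded uniformly over designs. Burkholder's inequality and Gronwall's lemma give

$$\Big\|\max_{i\le n}|X_i-X_*|\Big\|_{L^q}=O(\sqrt\alpha)$$

for every $q$. Hence $\mathbb P(\tau\le n)$ is smaller than any power of $\alpha$.

Taylor expansion gives

$$f_a(X_i)=(1-\alpha\gamma_{aa})f_a(X_{i-1})+\alpha[v(\xi_i)_{aa}]_0+\alpha\Delta_i+\alpha\tilde f_a(X_{i-1})+O\big(\alpha^2(1+|\xi_i|)^4\big).$$

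Here $\Delta_i=V_{\xi_i}f_a(X_{i-1})-V_{\xi_i}f_a(X_*)$ are martingale differences with $L^2$ norm $O(\sqrt\alpha)$. By Eq. (A4), $\tilde f_a(X_{i-1})$ has $L^2$ norm $O(\alpha)$. Summing over the $n$ steps,

$$f_a(X_n)=-\frac{2\alpha x_a}{\kappa_a}\sum_{i=1}^n(1-\alpha\gamma_{aa})^{n-i}\big[(\xi_i)_{aa}\big]_0+O_{L^2}(\alpha),\tag{A5}$$

uniformly over designs. Taking the second moment yields Eq. (5).

The same calculation applies to the centre of the cluster, with the trace in place of the traceless part. The variance of $\operatorname{tr}Z_{aa}$ is at least $\mathbb E(|z_a^1|^2/B-m_a)_+^2>0$. The centre therefore fluctuates at order $\sqrt\alpha$.

To prove Eq. (7), let $\bar X\in\mathcal U$ be the orthogonal projection of $X\in\mathcal U$ on $\mathcal A$. Update both matrices with the same $\xi$, so that $\bar X'\in\mathcal A$. For a small enough ball, Eq. (A1) gives

$$\langle X-\bar X,F(X)-F(\bar X)\rangle\le-\tfrac34\gamma_{\min}|X-\bar X|^2.$$

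As $\mathbb E\xi=0$, it follows for small $\alpha$ that $\mathbb E|X'-\bar X'|^2\le(1-\gamma_{\min}\alpha)|X-\bar X|^2$. Now iterate, and use $S(X)\le|X-\bar X|$, which follows from the Hoffman–Wielandt inequality.

## Appendix B: From small splitting to exact identities

For a given design, let $\mathcal C\eta=\mathbb E[\langle\eta,\xi\rangle\xi]$ be the covariance operator of $\xi$, and let $\mathcal Y$ be its range. Then $\xi\in\mathcal Y$ almost surely.

Let $\mathcal I_p$ be the span of all functions $D_1\cdots D_rf$, with $r\ge0$, of the following kind. The function $f$ is a matrix element of some $f_a$. Each $D_l$ is either $F$ or $V_\zeta$ with $\zeta\in\mathcal Y$, and at most $p$ of them are of the second type.

**Lemma 1.** *If $\liminf_{\alpha\to0}\alpha^{-p}\mathsf S_B(\alpha)^2=0$, there is a design of size $B$ for which every function in $\mathcal I_p$ vanishes at $X_*$.*

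The proof identifies the Hoeffding components [17] of $f(X_n)$ with the Volterra kernels [18] of a control system.

*Proof.* Choose a sequence $\alpha\to0$, and corresponding designs, along which $\mathbb Ef(X_n)^2=o(\alpha^p)$ for all $f$. The marginals are fixed, so a subsequence of the designs converges weakly to a design. The covariance operators converge too, by the moment bounds. We prove the claim for this limit.

Define the one-step operators $Pg(X)=\mathbb Eg(X')$ and $Q_\eta g(X)=\mathbb E[\langle\eta,\xi\rangle g(X')]$. Let $e^{sF}$ denote composition with the flow of $F$, and put $\|g\|_r=\sum_{l\le r}\sup|D^lg|$. The chain rule and Taylor's formula give, uniformly over designs,

$$\|Pg\|_r\le(1+c_r\alpha)\|g\|_r,$$

$$\|Pg-e^{\alpha F}g\|_r+\|Q_\eta g-\alpha V_{\mathcal C\eta}g\|_r\le c_{r,\eta}\,\alpha^2\|g\|_{r+2}.$$

By telescoping, $\|P^ig-e^{i\alpha F}g\|_r\le c\alpha\|g\|_{r+2}$ for $i\le n$.

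Fix $1\le q\le p$ and symmetric matrices $\eta_1,\dots,\eta_q$. For $1\le i_1<\dots<i_q\le n$, put $\Psi_{\mathbf i}=\prod_l\langle\eta_l,\xi_{i_l}\rangle$. By the Markov property and the estimates above,

$$\mathbb E[\Psi_{\mathbf i}f(X_n)]=\big(P^{i_1-1}Q_{\eta_1}P^{i_2-i_1-1}\cdots Q_{\eta_q}P^{n-i_q}f\big)(X_*)=\alpha^q\big(K(s)+o(1)\big),$$

uniformly in $\mathbf i$. Here $s_l=\alpha(i_{l+1}-i_l)$ with $i_{q+1}=n$, and

$$K(s)=\big(V_{\mathcal C\eta_1}e^{s_1F}\cdots V_{\mathcal C\eta_q}e^{s_qF}f\big)(X_*),$$

with $\mathcal C$ the limiting covariance. The initial flow drops out because it fixes $X_*$.

The variables $\Psi_{\mathbf i}$ are mutually orthogonal and have bounded norms. Bessel's inequality and a Riemann sum give

$$\liminf\alpha^{-q}\,\mathbb Ef(X_n)^2\ge c\int_{s_l\ge0,\ \sum s_l\le t}K(s)^2\,ds.$$

The left side is zero, so $K$ vanishes on the simplex. Differentiating at $s=0$ shows that every word beginning with a $V$ vanishes at $X_*$. Words beginning with $F$ vanish because $F(X_*)=0$, and $f(X_*)=0$ as well. ∎

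## Appendix C: Constraints on the noise

Put $u_a(x)=(x_a+x)R(x)$. We call the target *non-resonant* if the following conditions hold.

- The numbers $\gamma_{ab}$, $a\le b$, are distinct.
- None of them is the sum of two of them, with repetition allowed.
- For all distinct $a,b,c$,

$$\theta_{abc}:=\frac{u_a(x_b)-u_a(x_c)}{(x_b-x_c)\,u_a(x_b)}-\frac{2\mu^2}{\kappa_a\kappa_b\kappa_c\,(\gamma_{ab}+\gamma_{bc}-\gamma_{ac})}\ne0.$$

For $\kappa_a=m_0^2+\epsilon_a$, each condition asks that an analytic function of $(m_0^2,\mu^2)$ be non-zero, after clearing denominators. None of these functions vanishes identically. Indeed, $\gamma_{ab}=(2\mu^2-\kappa_a-\kappa_b)/(\kappa_a\kappa_b)$, as a function of $\mu^2$, determines the pair $\{\kappa_a,\kappa_b\}$.

For the other two conditions take $\mu^2=2m_0^2\to\infty$. By homogeneity this is the limit in which all $\kappa_a$ equal one value $\kappa$. There all $\gamma_{ab}$ are equal and positive, and $\theta_{abc}=-\mu^2/[2\kappa(\mu^2-\kappa)]\ne0$. The allowed domain of masses is connected, so almost every pair is non-resonant.

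For $a\neq b$, write $\mathcal Y_{ab}=\{\zeta_{ab}:\zeta\in\mathcal Y\}$.

**Lemma 2.** *Suppose that every function in $\mathcal I_p$ vanishes at $X_*$.*

*(a) If $p\ge2$, then every $Z_{aa}$ is almost surely scalar, and $yy^T$ is scalar for all $y\in\mathcal Y_{ab}$.*

*(b) If $p=N(N+1)/2$ and the target is non-resonant, there are also linear spaces $T_{ab}=T_{ba}^T\supset\mathcal Y_{ab}$, for $a\ne b$, such that*

$$\zeta y^T+y\zeta^T\ \text{is scalar for }\zeta\in\mathcal Y_{ab},\ y\in T_{ab},\tag{C1}$$

$$\mathcal Y_{ab}T_{bc}\subset T_{ac}\quad\text{for distinct }a,b,c.\tag{C2}$$

*Proof.* Let $\ell_g$ and $H_g$ be the gradient and Hessian of $g$ at $X_*$. Define the decreasing sequence of spaces

$$T^j=\{y:\ell_g(y)=0\text{ for all }g\in\mathcal I_j\}.$$

They have four properties.

- By Eq. (A3), the diagonal blocks of any $y\in T^0$ are scalar.
- Each $T^j$ is invariant under $\Gamma$, since $\ell_{Fg}=-\ell_g\Gamma$.
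- We have $v(\mathcal Y)\subset T^{p-1}$, since $\ell_g(v(\zeta))=V_\zeta g(X_*)$.
- For $g\in\mathcal I_j$, $\zeta\in\mathcal Y$ and $y\in T^{j+1}$, the equation $\ell_{V_\zeta g}(y)=0$ reads

$$H_g(v,y)+\ell_g\big(DV_\zeta(X_*)y\big)=0,\qquad v=v(\zeta).\tag{C3}$$

(a) The first and third properties, with Eq. (A2), show that $Z_{aa}$ is scalar. Apply Eq. (C3) to the matrix elements of $\tilde f_a$, which lie in $\mathcal I_0$ and have zero gradient. Use the vector $\Gamma^ry$, where $y\in T^1$. The term with $b=a$ in Eq. (A4) drops out because both blocks are scalar, leaving

$$\sum_{b\ne a}\gamma_{ab}^r\,w_{ab}\,[v_{ab}y_{ba}+y_{ab}v_{ba}]_0=0,\qquad r=0,1,2,\dots$$

For fixed $a$ the $\gamma_{ab}$ are distinct, since they increase with $x_b$. A Vandermonde argument shows that each term vanishes:

$$\zeta_{ab}y_{ab}^T+y_{ab}\zeta_{ab}^T\ \text{is scalar for }\zeta\in\mathcal Y,\ y\in T^1.\tag{C4}$$

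Taking $y=v(\zeta)$ proves (a).

(b) Some level is degenerate, so $\dim T^1\le p-2$. Hence $T^j=T^{j+1}=:T$ for some $1\le j\le p-1$, and $v(\mathcal Y)\subset T$. The space $T$ is invariant under $\Gamma$ and the $\gamma_{ab}$ are distinct, so $T$ is the direct sum of its blocks $T_{ab}$. These contain $\mathcal Y_{ab}$, and Eq. (C4) gives Eq. (C1).

For Eq. (C2) we use a second-order Poincaré normal form. Define a bilinear map $h$ on eigenvectors $y,y'$ of $\Gamma$, with eigenvalues $\gamma,\gamma'$, by

$$h(y,y')=(\Gamma-\gamma-\gamma')^{-1}D^2F(X_*)(y,y').$$

The inverse exists by non-resonance. Put $\hat H_g=H_g+\ell_g\circ h$. Differentiating $Fg$ twice gives

$$H_{Fg}(y,y')=-(\gamma+\gamma')H_g(y,y')+\ell_g\big(D^2F(y,y')\big),$$

and therefore $\hat H_{Fg}(y,y')=-(\gamma+\gamma')\hat H_g(y,y')$.

Choose a polynomial $\varphi$ that equals one at $-\gamma_{ac}$ and vanishes at all other $-\gamma$ and at all $-(\gamma+\gamma')$. For $g\in\mathcal I_j$, the function $g'=\varphi(F)g$ lies in $\mathcal I_j$. It has $\hat H_{g'}=0$ and $\ell_{g'}=\ell_g\pi_{ac}$, where $\pi_{ac}$ projects on the blocks $ac$ and $ca$. Eq. (C3) for $g'$ then shows that

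$$\pi_{ac}\big(DV_\zeta(X_*)y-h(v,y)\big)\in T\qquad\text{for all }y\in T.\tag{C5}$$

Take $y$ supported on the blocks $bc$ and $cb$, with $a,b,c$ distinct. The derivative of a matrix function multiplies $y_{bc}$ by its divided difference at $x_b,x_c$. Only the factors to the right of $\zeta$ in $V_\zeta$ contribute to row $a$. Since $v_{ab}=-R(x_a)u_a(x_b)\zeta_{ab}$, this gives

$$\big(DV_\zeta(X_*)y\big)_{ac}=\frac{u_a(x_b)-u_a(x_c)}{(x_b-x_c)\,u_a(x_b)}\,v_{ab}y_{bc}.$$

From Eq. (A1),

$$h(v,y)_{ac}=\frac{2\mu^2\,v_{ab}y_{bc}}{\kappa_a\kappa_b\kappa_c(\gamma_{ab}+\gamma_{bc}-\gamma_{ac})}.$$

Eq. (C5) thus says that $\theta_{abc}\,v_{ab}y_{bc}\in T_{ac}$, which proves Eq. (C2). ∎

## Appendix D: Rank bounds

We use two classical theorems [19]. By Radon and Hurwitz, a linear space of real $m\times m$ matrices $y$ with $yy^T$ scalar has dimension at most $\rho(m)$. Note that $\rho(m)\le m$, with equality only for $m=1,2,4,8$. By Frobenius, every finite-dimensional associative real division algebra is isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$.

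Write $z=z^1$. Since $Z\ge zz^T/B$, the range of each principal submatrix of $Z$ contains the corresponding part of $z$. Moreover, $z$ has a density.

**Lemma 3.** *Under the conclusions of Lemma 2(a), the principal submatrix of $Z$ on any $k$ levels of multiplicity $m$ has rank at least $r_2(m,k)$ almost surely. Moreover, $\operatorname{rank}Z\ge B_2$.*

*Proof.* We have $Z_{aa}=s_a1$ with $s_a>0$, so the rank is at least $m$. Suppose that $k\ge2$ and that the rank is below $2m$ on an event $\Omega$ of positive probability.

On any two levels, the Schur complement $s_a-Z_{ab}Z_{ba}/s_b$ is scalar. It must therefore vanish on $\Omega$. It follows that

$$z_a=y_{ab}z_b,\qquad y_{ab}=Z_{ab}/s_b\in\mathcal Y_{ab}.$$

Since $z$ has a density, $\dim\mathcal Y_{ab}\ge m$. Hence $m\in\{1,2,4,8\}$ and $\dim\mathcal Y_{ab}=m$. In these cases $r_*=m$, unless $m=8$ and $k\ge3$.

To exclude that case, write $Z=AA^T$ with row blocks $A_a$. On $\Omega$ we have $A_a=y_{ab}A_b$, and so $y_{12}y_{23}=y_{13}$. The map $y\mapsto yz_b$ is a bijection from $\mathcal Y_{ab}$ to $E_a$. Thus on $\Omega$ the pair $(y_{12},y_{23})$ is a function of $z$ with an absolutely continuous law.

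The bilinear relation $y_{12}y_{23}\in\mathcal Y_{13}$ holds on a set of positive measure, and hence identically. Identify the three levels isometrically so that $1\in\mathcal Y_{12}\cap\mathcal Y_{23}$. Comparing dimensions gives $\mathcal Y_{12}=\mathcal Y_{23}=\mathcal Y_{13}$. This space is then an associative division algebra of dimension eight, which is impossible. We have shown that the rank is at least $\min(r_*,2m)$.

For the second term in Eq. (4), keep $k'=\min(k,\lfloor m/\rho(m)\rfloor)$ levels. The submatrix lies in a fixed linear space of dimension at most

$$k'+\tfrac12\rho(m)k'(k'-1)\le k'+\tfrac12k'(m-1).$$

The ranges of the elements of rank at most $r$ form a semialgebraic set, whose dimension is at most this number plus $r$. If $r<k'(m-1)/2$, the dimension is below $mk'$, and $z$ almost surely avoids the set. This proves the first claim.

If $y\in\mathcal Y_{ab}$ is non-zero, then $yy^T$ and $y^Ty$ are both non-zero scalars, so $m_a=m_b$. Thus $Z$ is block diagonal with respect to the multiplicities, and the ranks add up to at least $B_2$. ∎

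**Lemma 4.** *Under the conclusions of Lemma 2(a) and (b), $\operatorname{rank}Z\ge B_*$ almost surely.*

*Proof.* Join levels $a$ and $b$ when $\mathcal Y_{ab}\ne0$. The matrix $Z$ is block diagonal over the components of this graph, and the multiplicity is constant on each component. The function $r_*(m,k)$ is subadditive in $k$. It therefore suffices to show that a component with $k$ levels has rank at least $r_*(m,k)$. For $k\le2$ this is Lemma 3.

Let $k\ge3$ and choose a spanning tree. For each tree edge, choose an orthogonal matrix in $\mathcal Y_{ab}$. Use these matrices to identify all the levels with $\mathbb R^m$, so that $1\in\mathcal Y_{ab}$ on tree edges. Eq. (C2), applied in both directions, gives

$$T_{ac}=T_{bc}\qquad\text{for every tree edge }ab\text{ and every }c\ne a,b.$$

We may thus move either index of $T_{ac}$ along the tree, avoiding the other index, without changing the space. Every pair of levels can be moved in this way to a tree edge. Adjacent tree edges are connected by the moves $\{a,b\}\to\{a,c\}\to\{b,c\}$. Hence all the spaces $T_{ac}$ agree up to transposition.

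On a tree edge, Eq. (C1) with $\zeta=1$ says that $y+y^T$ is scalar. That space contains $1$, so it is closed under transposition. All the $T_{ac}$ therefore equal a single space $\mathbb D\ni1$.

By Eq. (C2), $\mathcal Y_{ab}\mathbb D\subset\mathbb D$ for all $a\ne b$. The unital algebra $\mathbb F$ generated by the $\mathcal Y_{ab}$ is consequently contained in $\mathbb D$. For $y\in\mathbb F$, the matrix $y+y^T$ is scalar, so $y^T\in\mathbb F$. The symmetric element $yy^T\in\mathbb F$ is then scalar, and it is positive if $y\ne0$.

Thus $\mathbb F$ is a division algebra, of dimension $\beta\in\{1,2,4\}$. Since $\mathbb R^m$ is a left vector space over $\mathbb F$, the number $d=m/\beta$ is an integer. In particular $\beta\le\gcd(m,4)$.

Choose an $\mathbb F$-basis of $\mathbb R^m$. The component becomes $\mathbb F^{k\times d}$, and $Z$ acts on it by left multiplication with a $k\times k$ matrix over $\mathbb F$. The range of that matrix contains every column of $z$. Since $z$ has a density, these columns almost surely span a right subspace of dimension $\min(k,d)$. The real rank is therefore at least

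$$\beta d\min(k,d)=m\min(k,m/\beta)\ge r_*(m,k).\qquad∎$$
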